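# The Price of Memory in Rotting and Rising Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear bandits with memory of Clerici, Laforgue and Cesa-Bianchi, rewards are distorted by the $\gamma$-th power of the Gram matrix of the last $m$ actions. Their regret bound of order $T^{3/4}$ has since been improved to $\tilde O(d\sqrt T+d\,m^{1+\max\{\gamma,0\}})$, where $T$ is the horizon and $d$ the dimension. That bound is optimal for arbitrary bounded memory maps. We show that it is not optimal for the rotting and rising model itself, and we determine the correct rate. For $\gamma\le-1/2$, regret $\tilde O(d\sqrt T)$ is achievable whatever the memory size. For every other $\gamma\neq0$, every fixed $d\ge3$ and all $m\le T$, the minimax regret is, up to logarithmic factors,
$$\sqrt T+m^{1+\gamma}\min\{1,\;T/m^{3/2+\gamma}\}^{\min\{1/2,\;2/(3+2\gamma)\}}.$$
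The result covers unbounded memory, for which the earlier guarantees are trivial.

## 1 Introduction

A stochastic linear bandit pays $\langle a,\theta^*\rangle$ on average for action $a$, regardless of what was played before. This is often unrealistic. A listener tires of a genre that is recommended too often, and a training procedure improves as it receives resources. Clerici, Laforgue and Cesa-Bianchi [7] capture both effects by multiplying $\theta^*$ at time $t$ by $(I+\sum_{s=1}^m a_{t-s}a_{t-s}^\top)^\gamma$. The model is called rotting when $\gamma<0$ and rising when $\gamma>0$. Their main theorem bounds the regret against the best sequence of actions by $\tilde O(\sqrt d\,(m+1)^{1/2+\gamma^+}T^{3/4})$, where $\gamma^+=\max\{\gamma,0\}$. They leave open the problem of finding matching bounds for arbitrary $m$ and $\gamma$.

The best guarantee to date is $\tilde O(d\sqrt T+d(m+1)^{1+\gamma^+})$, due to Liu and Jia [10]. Its second term charges a full window of maximal rewards for each change of plan. Liu and Jia also prove a matching lower bound, but it takes a supremum over all bounded memory maps, so it does not settle the problem for the map above.

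In this work we determine the dependence on $m$ and $T$ for every $\gamma\ne0$. The table gives the rates for fixed $d\ge3$, up to logarithmic factors.

| Exponent | Minimax regret, $m\le T$ | Minimax regret, $m=T$ | Bound of [10], $m=T$ |
|---|---|---|---|
| $\gamma\le-\frac12$ | $\sqrt T$ | $T^{1/2}$ | $T$ |
| $0<\lvert\gamma\rvert\le\frac12$ | $\sqrt T+\min\{m^{1+\gamma},\,m^{1/4+\gamma/2}\sqrt T\}$ | $T^{3/4+\gamma/2}$ | $T^{1+\gamma^+}$ |
| $\gamma\ge\frac12$ | $\sqrt T+\min\{m^{1+\gamma},\,m^{\gamma}T^{2/(3+2\gamma)}\}$ | $T^{\gamma+2/(3+2\gamma)}$ | $T^{1+\gamma}$ |

The improvement over [10] is polynomial when $m\ge T^{1/2+\epsilon}$ in the rotting case, and when $m\ge T^{2/(3+2\gamma)+\epsilon}$ in the rising case. For $m\le T^{1/2}$ and $m\le T^{2/(3+2\gamma)}$ respectively, our lower bound shows that their rate is the right one for this model too.

The upper bound comes from exploring for much less than one window. Such a prefix perturbs the memory only moderately, yet it can be designed so that the value of every long plan is estimated well. The lower bounds show that this perturbation must be paid for.

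**Contributions.**

- We prove a regret bound that is never worse than the best known one, up to logarithms and $\gamma$-dependent constants, and is polynomially better for long memories (Theorem 1).
- We construct short exploration sequences that work for every compact action set (Proposition 4).
- We prove lower bounds within the model of [7] that match in $m$ and $T$ for each $\gamma\ne0$ (Theorem 2). The dependence of the memory term on $d$ is determined only up to a factor $d^{7/2}$.

**Related works.** Ann et al. [3] were the first to obtain a $\sqrt T$ rate in this model, by sharpening the analysis of [7]. Their bound contains the term $(m+1)^{\gamma^+}\sqrt{dmT}$. Liu and Jia [10] made the cost of memory additive by combining long-term planning with the rare switching rule of Abbasi-Yadkori et al. [1]. The optimistic branch of our algorithm follows their idea, and what we add there is a smaller bound on the cost of a switch when $\gamma<0$.

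With finitely many arms, Seznec et al. [12] show that rested rotting bandits have regret of order $\sqrt T$. Our lower bound shows that this does not extend to the linear model when $-1/2<\gamma<0$. Explore-then-commit strategies have been used for parametric rested bandits by Cella et al. [6] and by Amichay and Mansour [2]. Our lower bound for $\gamma\ge1/2$ uses two rested rising arms, in the spirit of [2, 8]. The instances for $|\gamma|<1/2$ rely instead on interference between actions. Malik et al. [11] study sliding windows with finitely many arms and unstructured rewards.

**Notation.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, $(e_k)$ for the standard basis, and $\|\cdot\|$ for the Euclidean and operator norms. We set $\|v\|_V^2=v^\top Vv$ and $\gamma^\pm=\max\{\pm\gamma,0\}$, and abbreviate $G+uI$ to $G+u$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\gamma$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln(2T)$ whose exponents depend only on $\gamma$.

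## 2 Model

We use the model of [7] with its default initialization, the identity. The learner knows a nonempty compact action set $\mathcal A\subset\mathbb B$, the memory size $m\ge1$, the exponent $\gamma$ and the horizon $T$. The parameter $\theta^*\in\mathbb B$ is unknown. In round $t$ the learner plays $a_t\in\mathcal A$ and observes
$$y_t=\langle x_t,\theta^*\rangle+\eta_t,\qquad x_t=G_t^\gamma a_t,\qquad G_t=I+\sum_{s=1}^m a_{t-s}a_{t-s}^\top .$$
Here $a_s=0$ for $s\le0$, and $\eta_t$ is conditionally $1$-sub-Gaussian. We call $x_t$ the *feature* of round $t$. It satisfies $\|x_t\|\le R:=(m+1)^{\gamma^+}$.

For a sequence $\mathbf a$ started from empty memory and $\theta\in\mathbb R^d$, let
$$W_\theta(\mathbf a)=\sum_t\langle x_t,\theta\rangle,\qquad \mathrm{OPT}(\theta)=\max_{\mathbf a\in\mathcal A^T}W_\theta(\mathbf a).$$
The regret of the played sequence is $\mathrm{OPT}(\theta^*)-W_{\theta^*}(\mathbf a)\ge0$. Its expectation is the quantity bounded in [7]. We denote by $\mathcal R^*$ the minimax expected regret, where the worst case is over $\mathcal A$, $\theta^*$ and the noise.

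**Example 1 (Unbounded memory).** If $m\ge T$, nothing is forgotten. With $\mathcal A=\{e_1,\dots,e_d\}$ this gives the rested rotting and rising bandits of [7, Example 2]. All values $m\ge T$ define the same problem, so from now on we assume $m\le T$.

For $\gamma>-1/2$ our bounds involve the quantities
$$p=1+2\gamma,\qquad \nu=\min\{p/2,1\},\qquad \kappa=\frac{\nu}{\nu+p/2}=\min\Big\{\frac12,\frac2{3+2\gamma}\Big\},$$
$$\tau=\frac{T}{m^{3/2+\gamma}},\qquad \Psi=m^{1+\gamma}\min\{1,\tau\}^\kappa .$$
For $\gamma\le-1/2$ we set $\Psi=0$.

## 3 Regret Analysis

We first bound the loss from starting a plan in the wrong memory state (Section 3.1). We then bound the estimation error and balance the two (Section 3.2). Finally, we show that the resulting rate cannot be improved (Section 3.3). Proofs not given here are in Appendix A.

### 3.1 Approximation

Let $D=2d\ln(1+m)$, $g=\min\{\gamma^-,1/2\}$ and $B(n)=nR\min\{1,D/n\}^g$. The first result says that in the rotting case most features in a long window are small.

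**Proposition 1.** *For every action sequence and every interval $\mathcal I$ of at most $n\le m$ rounds,*
$$\sum_{t\in\mathcal I}\|a_t\|_{G_t^{-1}}\le\sqrt{nD}\qquad\text{and}\qquad\sum_{t\in\mathcal I}\|x_t\|\le B(n).$$

*Proof.* For $t\in\mathcal I$ we have $G_t\succeq I+\sum_{s\in\mathcal I,\,s<t}a_sa_s^\top$. The elliptical potential lemma [1, Lemma 11] therefore gives
$$\sum_{t\in\mathcal I}\|a_t\|^2_{G_t^{-1}}\le2d\ln(1+n/d)\le D.$$
The first claim follows by Cauchy–Schwarz. The bound $\sum_{t\in\mathcal I}\|x_t\|\le nR$ always holds. If $\gamma<0$, Jensen's inequality over the spectrum of $G_t$ gives
$$\|x_t\|^2\le a_t^\top G_t^{-2g}a_t\le(a_t^\top G_t^{-1}a_t)^{2g}.$$
By concavity, $\sum_{t\in\mathcal I}\|x_t\|\le n(D/n)^g$. ∎

This controls the cost of changing plans at an arbitrary time.

**Proposition 2.** *Let $\mathbf a\in\mathcal A^T$ be optimal for $\theta\in\mathbb B$, and let $n\le T$. When played after any history, the first $n$ actions of $\mathbf a$ collect a total mean reward of at least $\frac nT\mathrm{OPT}(\theta)-10B(m)$ under $\theta$.*

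*Proof.* Write $B=B(m)$. A history affects only the next $m$ features, so it changes the value of a sequence by at most $2B$. Let $F(n)$ be the optimal value over $n$ rounds from empty memory. Then $|F(n+n')-F(n)-F(n')|\le2B$, so $F+2B$ is subadditive and $F-2B$ is superadditive. By Fekete's lemma, $\mu=\lim F(n)/n$ exists and $|F(n)-n\mu|\le2B$ for all $n$. From empty memory, the prefix therefore has value at least
$$F(T)-F(T-n)-2B\ge n\mu-6B\ge\tfrac nTF(T)-8B.$$
The history costs at most another $2B$. ∎

When the history is much shorter than a window, the cost is much smaller.

**Proposition 3.** *Let $\gamma>-1/2$, $1\le n\le m$, $\theta\in\mathbb B$ and $\mathbf a\in\mathcal A^T$. Let $\mathbf a'$ consist of $n$ arbitrary actions followed by the first $T-n$ actions of $\mathbf a$. Then*
$$|W_\theta(\mathbf a')-W_\theta(\mathbf a)|\lesssim\sqrt D\,\ln(2m)\;m^{1+\gamma}(n/m)^\nu .$$

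For $|\gamma|<1/2$ this bound is of order $\sqrt m\,n^{1/2+\gamma}$. When $n\ll m$, it is much larger than the total reward of the $n$ inserted rounds. The dominant cost is their effect on the rest of the window.

### 3.2 Estimation

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}y_sx_s$. Set
$$K=1+\lceil d\log_2(1+TR^2)\rceil,\qquad \beta=1+\sqrt{2\ln(2TR)+d\ln(1+TR^2)}.$$
Then $\det V_T\le2^{K-1}$. By [1, Theorem 2], with probability at least $1-1/(2TR)$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\beta\quad\text{for all }t\le T.\tag{1}$$

**An optimistic approach.** The first strategy works in epochs. At the start of an epoch, it picks $\tilde\theta$ maximizing $\mathrm{OPT}(\theta)$ over the current set $\{\theta\in\mathbb B:\|\theta-\hat\theta_t\|_{V_t}\le\beta\}$, or $\tilde\theta=0$ if this set is empty. It then plays an optimal sequence for $\tilde\theta$ from its beginning, until the determinant of $V_t$ has more than doubled. There are at most $K$ epochs, and Proposition 2 bounds the cost of starting each one.

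**A probing approach.** When $\tau$ is small, even one switch may cost more than $\Psi$. The second strategy therefore explores for $n\le m$ rounds and then commits to an optimal sequence for $\hat\theta_n$. The difficulty is that the memory cannot be cleared during exploration, so each exploratory action distorts the features of all later ones. The next result shows that a good exploration sequence exists nonetheless.

**Proposition 4.** *Let $\gamma>-1/2$ and $1\le n\le m$. There is a deterministic sequence of $n$ actions whose design matrix $V_n$ satisfies, for all $v\in\mathbb R^d$ and all $\mathbf a\in\mathcal A^T$,*
$$|W_v(\mathbf a)|\lesssim\sqrt D\,K^{(3\gamma+5)/2}\;Tm^\gamma n^{-p/2}\,\|v\|_{V_n}.$$

Algorithm 1 in Section 4 chooses between the two approaches, and tunes $n$ to balance Propositions 3 and 4.

**Theorem 1.** *Let $1\le m\le T$. If $\gamma\le-1/2$, the expected regret of Algorithm 1 is $\tilde O(d\sqrt T)$. If $\gamma>-1/2$, it is*
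$$\tilde O\Big(d\sqrt T+d\,\min\{d,m\}^{\gamma^-}\,m^{1+\gamma}\,\min\{1,\,d^2\tau^\kappa\}\Big).$$

The second term is at most $d\,m^{1+\gamma^+}$, which is the memory term of [10]. It is also at most $d^{7/2}\Psi$.

### 3.3 Lower Bound

**Theorem 2.** *Let $\gamma\ne0$, $d\ge3$ and $1\le m\le T$. Then, already for standard Gaussian noise,*
$$\mathcal R^*\gtrsim\min\{d,\sqrt{T/m}\}\sqrt T+\Psi .$$

The first term shows that $d\sqrt T$ is necessary once $T\ge md^2$. The second is attained with two actions in the rising case and four in the rotting case.

For $|\gamma|<1/2$, the hard instances have a short default action and a long informative action at an obtuse angle to it. Playing the informative action $n$ times degrades the default action for a whole window. In the rotting case, fresh actions have the largest features, so a learner might gain by spreading its exploration over many windows. We prevent this by placing the unknown part of the parameter in a third direction, along which all actions are very short.

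**Corollary 1.** *For fixed $\gamma\ne0$ and $d\ge3$, and uniformly over $1\le m\le T$, we have $\mathcal R^*=\tilde\Theta(\sqrt T+\Psi)$.*

**Remark 1 (Weak memory effects).** With unbounded memory, the minimax exponent tends to $3/4$ as $\gamma\to0$ from either side, whereas it is $1/2$ at $\gamma=0$. The constant in Theorem 2 degenerates in this limit.

## 4 Algorithms

**Algorithm 1.** *Input:* $\mathcal A$, $m$, $\gamma$, $T$.

1. If $\gamma>-1/2$ and $d^2\tau^\kappa<1$:
   - set $n=\lceil m\,(d^2\tau^\kappa)^{1/\nu}\rceil$ and play the sequence of Proposition 4;
   - compute $\hat{\mathbf a}\in\arg\max_{\mathbf a\in\mathcal A^T}W_{\hat\theta_n}(\mathbf a)$ and play its first $T-n$ actions.
2. Otherwise, run the optimistic approach of Section 3.2 until round $T$.

**Computation.** The exploration sequence does not depend on the rewards, so it can be prepared in advance. As in [7], the guarantee assumes that the optimization problems over action sequences are solved exactly. We make no claim about running time.

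## 5 Conclusions and open problems

We determined the minimax regret of rotting and rising linear bandits as a function of the memory size and the horizon, up to logarithmic factors. Three questions remain: the exact dependence of the memory term on $d$, the cost of not knowing $m$ and $\gamma$, and the existence of efficient algorithms with these rates.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] O. Amichay and Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.

[3] H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong and M. Oh. Generalized linear bandits with memory. *ICML*, 2026. arXiv:2608.15848.

[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] L. Cella, C. Gentile and M. Pontil. Online model selection: a rested bandit formulation. arXiv:2012.03522, 2020.

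[7] G. Clerici, P. Laforgue and N. Cesa-Bianchi. Linear bandits with memory: from rotting to rising. arXiv:2302.08345, 2023. Journal version in *TMLR*, 2024.

[8] M. Fiandri, A. M. Metelli and F. Trovò. Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446, 2024.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] J. Liu and H. Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.

[11] D. Malik, Y. Li and A. Singh. Complete policy regret bounds for tallying bandits. arXiv:2204.11174, 2022.

[12] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric and M. Valko. Rotting bandits are no harder than stochastic ones. *AISTATS*, 2019.

## A Technical Proofs

We use the following standard facts [5, Chapter V]. On positive semidefinite matrices, $X\mapsto X^q$ is operator monotone for $q\in[0,1]$ and operator convex for $q\in[1,2]$. For $0<|\gamma|<1$, $c_\gamma=|\sin\pi\gamma|/\pi$ and $G,H\succ0$,
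$$H^\gamma-G^\gamma=\operatorname{sgn}(\gamma)\,c_\gamma\int_0^\infty\big[(G+u)^{-1}-(H+u)^{-1}\big]u^\gamma\,du,\tag{2}$$
$$G^\gamma=c_\gamma\int_0^\infty(G+u)^{-1}u^\gamma\,du\qquad\text{if }\gamma<0.\tag{3}$$
We also use the Cauchy–Schwarz inequality in the form
$$|\langle x_t,v\rangle|\le\|G_t^{p/2}v\|\;\|a_t\|_{G_t^{-1}}.\tag{4}$$

### A.1 Proof of Proposition 3

We first show that if $I\preceq G\preceq H\preceq2mI$ and $E=H-G$ has norm at most $n$, then
$$\|(H^\gamma-G^\gamma)G^{1/2}\|\lesssim\ln(2m)\,m^{p/2}(n/m)^\nu.\tag{5}$$
The case $\gamma=0$ is trivial.

Suppose $0<|\gamma|<1$, and let
$$Z_u=\big[(G+u)^{-1}-(H+u)^{-1}\big]G^{1/2}=(H+u)^{-1}E\,(G+u)^{-1}G^{1/2}.$$
Both $(G+u)^{-1}G^{1/2}$ and $(H+u)^{-1}G^{1/2}$ have norm at most $1/(2\sqrt u)$, the latter because $G\preceq H$. The former also has norm at most $\sqrt{2m}/u$. Hence
$$\|Z_u\|\le\min\{u^{-1/2},\;nu^{-3/2},\;n\sqrt{2m}\,u^{-2}\}.$$
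Insert these three bounds in (2) on $[0,n]$, $[n,m]$ and $[m,\infty)$ respectively. The result is $O(n^{\gamma+1/2})$ for $|\gamma|<1/2$, $O(n\ln(2m))$ for $\gamma=1/2$, and $O(nm^{\gamma-1/2})$ for $1/2<\gamma<1$. This proves (5) in these cases.

Suppose $\gamma\ge1$, and let $q$ be its fractional part. If $q>0$, then (2) gives
$$\|H(H^q-G^q)\|\le c_q\,n\int_0^\infty\frac{2m}{2m+u}\,u^{q-1}du=n(2m)^q.$$
The bound $\|H(H^q-G^q)\|\le n(2m)^q$ is trivial if $q=0$. Now apply the identity $H^{s+1}-G^{s+1}=H(H^s-G^s)+EG^s$ for $s=q,\dots,\gamma-1$. It gives $\|H^\gamma-G^\gamma\|\lesssim nm^{\gamma-1}$, and (5) follows.

We now compare the two sequences. The first $n$ rounds of $\mathbf a'$ and the last $n$ rounds of $\mathbf a$ contribute at most $2B(n)\lesssim\sqrt D\,m^{1+\gamma}(n/m)^\nu$. For $t\le T-n$, round $n+t$ of $\mathbf a'$ plays $a_t$ with matrix $H_t=G_t+E_t$, where $G_t$ is the matrix of $\mathbf a$. Here $0\preceq E_t\preceq nI$, and $E_t=0$ for $t>m$. The two features differ by at most $\|(H_t^\gamma-G_t^\gamma)G_t^{1/2}\|\,\|a_t\|_{G_t^{-1}}$. Summing over $t\le m$ with (5) and Proposition 1 completes the proof. ∎

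### A.2 Proof of Proposition 4

Write $X_a=aa^\top$, and for $\mathcal A'\subset\mathcal A$ let $\mathcal K(\mathcal A')=\operatorname{conv}(\{0\}\cup\{X_a:a\in\mathcal A'\})$. We construct a sequence of at most $n$ actions whose design matrix $V$ satisfies
$$\|(nM)^{p/2}v\|\lesssim K^{(3\gamma+5)/2}\|v\|_V\qquad\text{for all }M\in\mathcal K(\mathcal A),\ v\in\mathbb R^d.\tag{6}$$

This suffices. Padding the sequence to length $n$ only increases $V$. In any action sequence, each $G_t$ has the form $I+mM$ with $M\in\mathcal K(\mathcal A)$, and $G_t^p\preceq2^p(I+(mM)^p)$. So (6) gives
$$\|G_t^{p/2}v\|\lesssim K^{(3\gamma+5)/2}(m/n)^{p/2}\|v\|_V.$$
Proposition 1 gives $\sum_{t\le T}\|a_t\|_{G_t^{-1}}\le2T\sqrt{D/m}$, and the proposition follows from (4).

Write $p=2j+q$ with $j\ge0$ an integer and $q\in(0,2]$. Let $J=j$ if $q\le1$, and $J=j+1$ otherwise. Let $h=\lfloor n/(2(J+1)K)\rfloor$. If $h=0$, then $n\lesssim K$ and (6) follows from $V\succeq I$. We therefore assume $h\ge1$.

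Since $n\le m$, nothing is forgotten during exploration. Thus $G_t=I+S_t$ with $S_t=\sum_{s<t}X_{a_s}$. We call $S_t$ the *state*.

**Lemma 1 (Probe).** *Suppose that at most $n-(J+1)h$ actions have been played, all from a nonempty compact set $\mathcal A'\subset\mathcal A$. Let $\|\cdot\|_\circ$ be a norm such that*
$$\|S^Jv\|_\circ^2\le v^\top(I+S)^pv\tag{7}$$
*for all $v$ and all states $S$ reachable within the first $n$ rounds by continuing in $\mathcal A'$. Let $Q(v)=\max_{M\in\mathcal K(\mathcal A')}\|(nM)^Jv\|_\circ$. Then for each $v$ there is a continuation of at most $(J+1)h$ actions in $\mathcal A'$ whose features satisfy*
$$Q(v)^2\le\Lambda^2\Big(\|v\|^2+\sum_t\langle x_t,v\rangle^2\Big),$$
*where $\Lambda=CK^{(3J+1)/2}$ and $C\ge1$ depends only on $\gamma$.*

*Proof.* Consider the symmetric multilinear map
$$L(M_1,\dots,M_J)=\frac1{J!}\sum_\pi M_{\pi(1)}\cdots M_{\pi(J)}v,$$
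where the sum is over permutations. It satisfies $L(S,\dots,S)=S^Jv$. Let $L^*$ be the maximum of $\|L(X_{u_1},\dots,X_{u_J})\|_\circ$ over $u_1,\dots,u_J\in\mathcal A'$, and fix a maximizer. For $J=0$ this means $L^*=\|v\|_\circ$. By multilinearity, $Q(v)\le n^JL^*$.

Let $S$ be the current state and $\epsilon=h/(2n)$, so that $\epsilon\gtrsim1/K$. The polarization identity reads
$$\sum_{U\subset\{1,\dots,J\}}(-1)^{J-|U|}\Big(S+h\sum_{i\in U}X_{u_i}\Big)^Jv=J!\,h^JL(X_{u_1},\dots,X_{u_J}).$$
Hence the term for some $U$ has norm at least $(\epsilon n)^JL^*$. Play each $u_i$ with $i\in U$ exactly $h$ times.

Next play $h'=\lceil\epsilon^{J+1}n/(J+1)\rceil\le h$ further rounds. In each, choose $a_t\in\mathcal A'$ to maximize $\langle a,G_t^\gamma v\rangle^2$. By multilinearity, adding one action changes $S^Jv$ by at most $Jn^{J-1}L^*$ in the norm $\|\cdot\|_\circ$. Since $(h'-1)Jn^{J-1}\le\frac12(\epsilon n)^J$, all these rounds satisfy
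$$\|S_t^Jv\|_\circ\ge\tfrac12(\epsilon n)^JL^*\ge\tfrac12\epsilon^JQ(v).$$
For $s\ge0$ we have $(1+s)^p\le2^p+2s(1+s)^{2\gamma}$. Combining this with (7) and the greedy choice of $a_t$,
$$\tfrac14\epsilon^{2J}Q(v)^2\le2^p\|v\|^2+2\sum_{s<t}\langle a_s,G_t^\gamma v\rangle^2\le2^p\|v\|^2+2n\langle x_t,v\rangle^2 .$$
Average over the $h'$ rounds and use $n/h'\le(J+1)\epsilon^{-J-1}$. ∎

To *saturate* a pair $(\mathcal A',\|\cdot\|_\circ)$, repeat the following step. If some $v$ has $Q(v)^2>2\Lambda^2\|v\|_V^2$ for the current design matrix $V$, play the probe for $v$.

Such a probe adds more than $2\|v\|_V^2-\|v\|^2\ge\|v\|_V^2$ to $\|v\|_V^2$, so it more than doubles $\det V$. Below we spend at most $n/2$ rounds outside probes. Hence $K$ probes would fit in the first $n$ rounds, and would contradict $\det V\le2^{K-1}$. So fewer than $K$ probes occur over all saturations together, and the length condition of Lemma 1 always holds. After a saturation, and at all later times,
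$$Q(v)\le\sqrt2\,\Lambda\|v\|_V\quad\text{for all }v.\tag{8}$$

**Case 1: $q\le1$.** A compact subset of $\mathbb R^d$ contains at most $d$ points $u_i$ of which every element is a linear combination with coefficients in $[-1,1]$. Such points form a barycentric spanner [4]. Take one for $\mathcal A$, so that $X_a\preceq d\sum_iX_{u_i}$ for all $a\in\mathcal A$.

Play each $u_i$ exactly $\lfloor n/(2d)\rfloor$ times. This number is at least $n/(4d)$, since $n\ge2K\ge2d$. The resulting state $\bar S$ satisfies $nM\preceq4d^2\bar S$ for all $M\in\mathcal K(\mathcal A)$.

Let $\|y\|_\circ^2=y^\top(I+\bar S)^qy$. For $S\succeq\bar S$, operator monotonicity gives
$$\|S^jv\|_\circ^2\le v^\top S^j(I+S)^qS^jv\le v^\top(I+S)^pv,$$
which is (7). Saturate $(\mathcal A,\|\cdot\|_\circ)$. By operator monotonicity again and by (8),
$$\|(nM)^{p/2}v\|\le(2d)^q\|(nM)^jv\|_\circ\lesssim d\Lambda\|v\|_V.$$
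Since $J<\gamma+1/2$ and $d\le K$, this proves (6).

**Case 2: $q>1$.** Here we explore short actions before long ones. Let $\mathcal A_\sigma=\{a\in\mathcal A:\|a\|^2\le\sigma\}$. Go through the powers of two $\sigma\in(1/n,1]$ in increasing order, skipping those with $\mathcal A_\sigma$ empty. For each, saturate $\mathcal A_\sigma$ with the norm $\|y\|_\circ=(n\sigma)^{p/2-J}\|y\|$. Condition (7) holds because $\|S\|\le n\sigma$ and $p\le2J$.

Let $V$ be the final design matrix, fix $v$, and put $\Phi=\Lambda n^{-p/2}\|v\|_V$. We have
$$\|M^Jv\|\lesssim\sigma^{J-p/2}\,\Phi\qquad\text{for all }\sigma\in(0,1],\ M\in\mathcal K(\mathcal A_\sigma).\tag{9}$$
For $\sigma>1/n$ this follows from (8) after rounding $\sigma$ up to a power of two. For $\sigma\le1/n$ it follows from $\|M^Jv\|\le\sigma^J\|v\|$.

Next let $a\in\mathcal A$, $\sigma=\|a\|^2>0$ and $M\in\mathcal K(\mathcal A_\sigma)$. We claim that
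$$\|X_aM^iv\|\lesssim\sigma^{1+i-p/2}\,\Phi\qquad\text{for }0\le i\le j.\tag{10}$$
For $s\in[0,1]$ we have $(X_a+sM)/2\in\mathcal K(\mathcal A_\sigma)$. By (9), the polynomial $s\mapsto(X_a+sM)^Jv$ has norm $O(\sigma^{J-p/2}\Phi)$ on $[0,1]$. Its degree is at most $J$, so its coefficients obey the same bound.

The coefficient of $s^i$ is the sum of all products of $i$ factors $M$ and $J-i\ge1$ factors $X_a$, applied to $v$. One term is $X_a^{J-i}M^iv=\sigma^{J-i-1}X_aM^iv$. Every other term ends in $X_aM^{i'}v$ for some $i'<i$, and has norm at most $\sigma^{J-i'-1}\|X_aM^{i'}v\|$. Induction on $i$ proves (10).

Finally, let $M\in\mathcal K(\mathcal A)$. Write $M=\sum_r\mu_rX_{u_r}$ as a finite sum with $\mu_r\ge0$ and $\sum_r\mu_r\le1$, ordered so that $\sigma_r=\|u_r\|^2>0$ is nondecreasing. The partial sums $M_r$ belong to $\mathcal K(\mathcal A_{\sigma_r})$. By (10),
$$\|(M_r^j-M_{r-1}^j)v\|=\mu_r\Big\|\sum_{i<j}M_r^{j-1-i}X_{u_r}M_{r-1}^iv\Big\|\lesssim\mu_r\sigma_r^{-q/2}\Phi.$$
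Telescoping from $M_r$ to $M$, and using (10) once more,
$$\|X_{u_r}M^jv\|\lesssim\|X_{u_r}M_r^jv\|+\sigma_r\sum_{r'>r}\mu_{r'}\sigma_{r'}^{-q/2}\Phi\lesssim\sigma_r^{1-q/2}\Phi.$$
Operator convexity gives $M^q\preceq\sum_r\mu_r\sigma_r^{q-2}X_{u_r}^2$. Therefore
$$\|M^{p/2}v\|^2\le\sum_r\mu_r\sigma_r^{q-2}\|X_{u_r}M^jv\|^2\lesssim\Phi^2.$$
Since $J<\gamma+1$, this proves (6). ∎

### A.3 Proof of Theorem 1

The regret never exceeds $2TR$, so the failure of (1) contributes at most $1$ to its expectation. Assume that (1) holds.

**Optimistic branch.** Consider an epoch of length $n'$ that starts with design matrix $V$. Since $\mathrm{OPT}(\tilde\theta)\ge\mathrm{OPT}(\theta^*)$, Proposition 2 shows that over this epoch
$$\sum_t\langle x_t,\tilde\theta\rangle\ge\tfrac{n'}T\mathrm{OPT}(\theta^*)-10B(m).$$
Before the last round of the epoch, the determinant has at most doubled. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the rounds other than the last satisfy $\sum_t\|x_t\|_{V^{-1}}^2\le1$. They contribute at most $2\beta\sqrt{n'}$ to $\sum_t\langle x_t,\tilde\theta-\theta^*\rangle$. The last round contributes at most $2B(m)$. Summing over at most $K$ epochs, the regret is at most
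$$2\beta\sqrt{KT}+12KB(m).\tag{11}$$

If $\gamma>-1/2$, this branch is used only when $d^2\tau^\kappa\ge1$. Since $B(m)=\tilde O(\min\{d,m\}^{\gamma^-}m^{1+\gamma})$, (11) is the claimed bound.

If $\gamma\le-1/2$, then $B(m)\le\sqrt{mD}$. When $Km\le T$, the second term of (11) is at most $12\sqrt{KDT}$. When $Km>T$, Proposition 1 bounds the regret of every sequence by $2\lceil T/m\rceil B(m)\le4\sqrt{KDT}$. In both cases the regret is $\tilde O(d\sqrt T)$.

**Probing branch.** Let $z=(d^2\tau^\kappa)^{1/\nu}<1$. Since $\tau\ge m^{-p/2}$, we have $zm\ge m^\kappa\ge1$. Hence $n\le m$ and $zm\le n\le2zm$.

The sequence $\hat{\mathbf a}$ has regret at most $2\max_{\mathbf a}|W_{\hat\theta_n-\theta^*}(\mathbf a)|$. Moreover $\beta K^{(3\gamma+5)/2}=\tilde O(d^{3+3\gamma/2})$, and $3+3\gamma/2\le\max\{4,3+2\gamma\}=2/\kappa$. By Propositions 3 and 4, the regret of the played sequence is
$$\tilde O\Big(\sqrt d\;m^{1+\gamma}\big(z^\nu+d^{2/\kappa}\tau z^{-p/2}\big)\Big).$$
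Both terms in the inner parentheses equal $d^2\tau^\kappa$. ∎

### A.4 Proof of Theorem 2

We prove the two terms separately.

**The first term.** We adapt the hypercube argument of [9, Chapter 24]. Let $k=\min\{d,\lfloor\sqrt{T/m}\rfloor\}$ and $s=c\sqrt{k/T}$. Take $\mathcal A=\{\pm s\}^k$, and draw $\theta$ uniformly from $\{\pm k^{-1/2}\}^k$. Then $\|G_t-I\|\le c^2$. Choose $c\le1/4$, depending only on $\gamma$, so that $\|G_t^\gamma-I\|\le1/8$.

For each $\theta$, the Kullback–Leibler divergences between the law of the interaction under $\theta$ and under its $k$ neighbours sum to $\frac2k\,\mathbb E\sum_t\|x_t\|^2\le k/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. So in each round, on average at least a quarter of the coordinates of $a_t$ differ in sign from $\theta$.

Measured with the stationary rewards $\langle a_t,\theta\rangle$, the average regret is thus at least $Ts\sqrt k/2$. Memory changes each mean reward by at most $s\sqrt k/8$. The true average regret is therefore at least $Ts\sqrt k/4=ck\sqrt T/4$.

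**The second term.** Let $\gamma>-1/2$ and $\gamma\ne0$. We use a small constant $\delta\le1/8$ and a large constant $C_0$, chosen in this order and depending only on $\gamma$. By the first part we may assume $\Psi\ge C_0\sqrt T$. Set
$$z=\min\{1,\tau\}^{\kappa/\nu},\qquad n=zm,\qquad\xi=\min\{1,1/\tau\},$$
where $n$ need not be an integer. Then
$$m^\kappa\le n\le m,\qquad\Psi=m^{1+\gamma}z^\nu=\xi\,Tm^\gamma n^{-p/2}.\tag{12}$$
Since $\Psi\le m^{1+\gamma}$, both $m$ and $n$ tend to infinity with $C_0$. The notation $o(\cdot)$ refers to this limit. Until $\delta$ is fixed in Step 2, implied constants depend on neither $\delta$ nor $C_0$.

*The instances.* Define the following quantities.

| Range | $a$ | $b$ | $\zeta$ | $\rho$ | $v$ |
|---|---|---|---|---|---|
| $\gamma\ge1/2$ | $e_1/\sqrt2$ | $e_2/\sqrt2$ | $0$ | $\Psi/n$ | $\xi n^{-p/2}e_2$ |
| $0<\gamma<1/2$ | $\sqrt{z/2}\,e_1$ | $(e_2-e_1)/2$ | $0$ | $\Psi/m$ | $\xi n^{-p/2}e_2$ |
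| $-1/2<\gamma<0$ | $\sqrt{z/2}\,e_1$ | $(e_2-e_1)/2$ | $n^{-1/2}$ | $\Psi/m$ | $\xi e_3$ |

The action set consists of $a$ and the *$b$-actions* $b+f\zeta e_3$, where $f\in\{-1,0,1\}$ is called the *level*. Let $A=\|a\|^2$, $\varsigma=\operatorname{sgn}\gamma$ and $\Delta=\delta\Psi/T\le\delta\rho$. Define $\theta^0\in\operatorname{span}(e_1,e_2)$ by
$$\langle a,\theta^0\rangle=\varsigma\rho\,(1+mA)^{-\gamma},\qquad\langle b,\theta^0\rangle=(\varsigma\rho-\Delta)(1+m/2)^{-\gamma},$$
and let $\theta^1=\theta^0+v$.

Both inner products have sign $\varsigma$. Call their absolute values $\alpha_a$ and $\alpha_b$. By (12), $\alpha_a\asymp\|a\|$ and $\alpha_b\lesssim1$, so $\|\theta^0\|,\|\theta^1\|\lesssim1$. We rescale both parameters into $\mathbb B$ at the end.

For $0\le k\le m$, let
$$\phi_a(k)=\Big(\frac{1+kA}{1+mA}\Big)^\gamma,\qquad\phi_b(k)=\Big(\frac{1+k/2}{1+m/2}\Big)^\gamma.$$
The functions $\varsigma\phi_a$ and $\varsigma\phi_b$ are increasing, and $\varsigma\phi_a\ge\varsigma\phi_b$ because $A\le1/2$.

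**Lemma 2.** *Consider a round whose window holds $k$ copies of $a$ and $l$ $b$-actions. Let $x$ be its feature and $r=\langle x,\theta^0\rangle$. For $C_0$ large enough, the following hold.*

*(a) If $a$ is played, then $r\le\varsigma\rho\phi_a(k)$. If moreover $|\gamma|<1/2$, then $\varsigma\rho\phi_a(k)-r\gtrsim\rho\,\frac km\min\{1,l/n\}$.*

*(b) If a $b$-action is played, then $r\le(\varsigma\rho-\Delta/2)\phi_b(l)$. If moreover $k=0$, then $r\ge(\varsigma\rho-2\Delta)\phi_b(l)$.*

*(c) Suppose $l\le n$. Then $\langle x,v\rangle^2\lesssim\frac1n$ for a $b$-action, and $\langle x,v\rangle^2\lesssim\frac1m\cdot\frac{l}{1+kA+l}$ for $a$.*

*Proof.* Let $G$ be the matrix of the round. For $\gamma\ge1/2$ it is diagonal and the claims are immediate. Let $|\gamma|<1/2$.

We first compute the resolvent. Let $F$ and $F_2$ be the sums of $f$ and of $f^2$ over the $b$-actions in the window. Then $|F|\le F_2\le l$ and $F^2\le lF_2$. For $u\ge0$, put
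$$w=1+u,\qquad s_u=w+\zeta^2F_2,\qquad l_u=l-\zeta^2F^2/s_u.$$
These satisfy
$$l\ge l_u\ge\frac{lw}{s_u}\ge\frac l{1+l/n}.\tag{13}$$
Eliminating the third coordinate of $G+u$ leaves the Schur complement $wI+kaa^\top+l_ubb^\top$ on $\operatorname{span}(e_1,e_2)$. Call its inverse $P_u$. The planar part of $(G+u)^{-1}a$ is $P_ua$. The planar part of $(G+u)^{-1}(b+f\zeta e_3)$ is $\lambda_uP_ub$, where $\lambda_u=1-\zeta^2fF/s_u\in(0,2)$. Since $\langle a,b\rangle=-\sqrt A/2$, direct multiplication gives
$$P_ua=\frac{(w+l_u/2)\,a+\frac12l_u\sqrt A\;b}{N},\qquad P_ub=\frac{(w+kA)\,b+\frac12k\sqrt A\;a}{N},\tag{14}$$
where
$$N=(w+kA)(w+l_u/2)-kl_uA/4\ge w(w+kA+l_u/2).$$
All coefficients in (14) are nonnegative.

(a) By (14),
$$\varsigma\langle P_ua,\theta^0\rangle-\frac{\alpha_a}{w+kA}\ge\frac{\alpha_a\,kl_uA/4}{(w+l_u/2)(w+kA)^2}\ge0.$$
By (2) with $H=(1+kA)I$, the integral of the left side against $c_\gamma u^\gamma du$ equals $\varsigma\rho\phi_a(k)-r$. For $u\le n$, (13) and $mA=n/2$ show that the middle expression is $\gtrsim\frac{\alpha_a}n\cdot\frac km\min\{1,l/n\}$. Integrate over $[0,n]$ and use $\alpha_an^\gamma\asymp\rho$.

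(b) By (14), $\varsigma\langle P_ub,\theta^0\rangle\ge\alpha_b/(w+l_u/2)$, with equality if $k=0$.

If $\gamma>0$, then $\lambda_u=1$ and $l_u=l$. So (2) gives $r\le(\rho-\Delta)\phi_b(l)$, with equality if $k=0$.

If $\gamma<0$ and $l\ge1$, then (13) gives
$$\Big|\frac{\lambda_u}{w+l_u/2}-\frac1{w+l/2}\Big|\le\frac{4\zeta^2l}{s_ul_u}\le\frac{4\zeta^2}w.$$
The left side vanishes if $l=0$. By (3), $r\le(-\rho-\Delta)\phi_b(l)+4\zeta^2\alpha_b$. If $k=0$, we also get $r\ge(-\rho-\Delta)\phi_b(l)-4\zeta^2\alpha_b$. Now $T\le\Psi^2/C_0^2=mn^p/C_0^2$ and $n\ge\sqrt m$, so
$$\frac{\zeta^2\alpha_b}\Delta\lesssim\frac T{\delta\,n\,m^{1+\gamma}}\le\frac{(n^2/m)^\gamma}{\delta C_0^2}\le\frac1{\delta C_0^2}.$$
For large $C_0$ the error is at most $\Delta/2$. Since $\phi_b\ge1$, the claim follows.

(c) Suppose $\gamma>0$. The planar block of $G$ has eigenvalues $\mu_1\ge\mu_2$ with $1+kA+l\lesssim\mu_1\le1+n$. This gives the claim for $b$. For $a$, we have $\langle x,v\rangle=0$ if $l=0$. Otherwise
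$$|(G^\gamma)_{12}|=\frac{\mu_1^\gamma-\mu_2^\gamma}{\mu_1-\mu_2}\,|G_{12}|\le\mu_1^{\gamma-1}\,\frac l4 .$$
Hence $|\langle x,v\rangle|\lesssim m^{-1/2}\,l/(1+kA+l)$, which implies the claim.

Suppose $\gamma<0$. Apply $(G+u)^{-1}$ to the played action, and call the planar part $y$. The third coordinate is $y_3=(f\zeta-\zeta F\langle b,y\rangle)/s_u$, where $f=0$ for $a$. For a $b$-action, $\langle b,P_ub\rangle\le1/(2w+l_u)$ and (13) give $|y_3|\le3\zeta/w$. For $a$, (14) gives $|\langle b,P_ua\rangle|=w\sqrt A/(2N)$, and (13) gives $l_u\ge l/2$. Hence
$$|y_3|\lesssim\frac{\zeta\sqrt A}w\cdot\frac l{1+kA+l}.$$
Integrate using (3), with $\zeta^2=1/n$ and $\zeta^2A=1/(2m)$. ∎

Let $k_t$ and $l_t$ be the two counts in round $t$, and let $m_t=k_t+l_t=\min\{t-1,m\}$. By Lemma 2, the *shortfall* $\varsigma\rho\phi_a(m_t)-\langle x_t,\theta^0\rangle$ is nonnegative in every round. For a $b$-action it is at least $\Delta\phi_b(l_t)/2$. Always playing $a$ has no shortfall, so it is optimal for $\theta^0$. The regret under $\theta^0$ is therefore the sum of the shortfalls.

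**Step 1: $\mathrm{OPT}(\theta^1)\ge\mathrm{OPT}(\theta^0)+c_1\Psi$.** By Lemma 2(b) and $\sum_t\phi_b(m_t)\lesssim T$, any sequence of $b$-actions has regret under $\theta^0$ at most
$$O(\delta\Psi)+\rho\sum_{k<m}|\phi_a(k)-\phi_b(k)|.$$
The second term is zero for $\gamma\ge1/2$. Otherwise, for $y\in[k/m,(k+1)/m)$, the ratios defining $\phi_a(k)$ and $\phi_b(k)$ both lie between $y/(1+2/n)$ and $y+2/n$. The second term is then at most
$$\Psi\int_0^1\Big|(y+2/n)^\gamma-\Big(\frac y{1+2/n}\Big)^\gamma\Big|\,dy=o(\Psi).$$
So it suffices to find a sequence of $b$-actions with $W_v\gtrsim\Psi$. The step then holds for all small $\delta$ and large $C_0$, with $c_1>0$ independent of both.

For $\gamma>0$, always playing $b$ works, by (12).

For $\gamma<0$, suppose the window holds only $b$-actions, $i$ at level $f-s$ and $j$ at level $f$, and that level $f$ is played. With $l=i+j$, inverting the matrix on $\operatorname{span}(b,e_3)$ gives
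$$e_3^\top(G+u)^{-1}(b+f\zeta e_3)=\zeta\,\frac{is+2wf}{w(l+2w+2\zeta^2F_2)+\zeta^2ijs^2}.$$
Since $|is|\le2l$, the fraction differs from $is/(wl+\zeta^2ijs^2)$ by at most $3/(w+l/2)+4\zeta^2/w$. By (3),
$$\Big|\frac{\langle x,e_3\rangle}\zeta-\frac{is}l\Big(1+\frac{ijs^2}{nl}\Big)^\gamma\Big|\le3(1+l/2)^\gamma+\frac4n.\tag{15}$$
We call the subtracted expression the *main term*, and read it as $0$ if $i=0$. Since $1/n\le m^{-1/2}\le m^\gamma$, the errors in (15) sum to $O(Tm^\gamma)=o(T(m/n)^\gamma)$. By (12), it remains to make the main terms sum to $\gtrsim T(m/n)^\gamma$.

- If $T<2m$, play level $-1$ for $\lfloor T/2\rfloor$ rounds and then level $0$. All main terms are nonnegative. Those of the second phase with $j\le m/4$ have $i\ge m/4$, so each is $\gtrsim(m/n)^\gamma$.

- If $T\ge2m$, cycle through the levels $-1,0,1$ in phases of $m$ rounds. After the first phase, $l=m$ and $s$ runs periodically through $1,1,-2$. Within each period, group the three rounds that share a value of $j$. With $y=ij/(nm)$, their main terms sum to
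$$\frac{2i}m\big[(1+y)^\gamma-(1+4y)^\gamma\big]\ge0.$$
A nonempty group cut short by the horizon sums to at least $\frac im(1+y)^\gamma$. For $m/4\le j\le m/2$ we have $y\asymp m/n\ge1$, so the group contributes $\gtrsim(m/n)^\gamma$. There are $\gtrsim T$ such groups.

**Step 2: the last rounds matter little.** Divide time into blocks of $h=\lfloor\delta m\rfloor$ rounds. There are $Q=\lfloor T/h\rfloor$ complete blocks. Let $Q_1=Q-1-\lceil\delta Q\rceil$ and $T_1=hQ_1$, so that $T-T_1\le4\delta T$. We claim that every sequence satisfies
$$\sum_{t>T_1}|\langle x_t,v\rangle|\lesssim\sqrt\delta\,\Psi.\tag{16}$$
For $\gamma>0$ this follows from $\|x_t\|\le R$ and (12).

For $\gamma<0$, Jensen's inequality gives $\|G_t^{p/2}e_3\|^2\le(1+m/n)^p$. If $a_t$ occurs $c$ times in the window, then $\|a_t\|^2_{G_t^{-1}}\le1/(1+c)$. There are four actions, so $\sum_t\|a_t\|_{G_t^{-1}}\le4\sqrt L$ over any interval of length $L\le m$. Therefore $\sum_{t>T_1}\|a_t\|_{G_t^{-1}}\lesssim\sqrt\delta\,T/\sqrt m$. Now (4) and (12) give (16).

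Fix $\delta$ small enough that Step 1 holds and the sum in (16) is at most $c_1\Psi/4$. From here on, implied constants may depend on $\delta$.

**Step 3: small regret under $\theta^0$ implies little information.** We show that there are constants $c_2,C_1>0$, independent of $C_0$, such that regret at most $c_2\Psi$ under $\theta^0$ implies
$$\sum_{t\le T_1}\langle x_t,v\rangle^2\le C_1.\tag{17}$$
Let $N_i$ be the number of $b$-actions in block $i$. Call the block *heavy* if $N_i\ge h/2$, and *light* otherwise. If block $i+1$ is light, then
$$\text{the total shortfall in block }i+1\text{ is }\gtrsim\Psi\min\{1,N_i/n\}.\tag{18}$$
Indeed, that block contains $\gtrsim m$ plays of $a$ with $k_t\ge h/4$ and $l_t\ge N_i$. For $|\gamma|<1/2$, apply Lemma 2(a) and $\rho m=\Psi$. For $\gamma\ge1/2$, each such play has shortfall $\rho(\phi_a(k_t+l_t)-\phi_a(k_t))\gtrsim\rho N_i/m$ by the mean value theorem, and $\rho n=\Psi$.

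Suppose the regret is at most $c_2\Psi$, with $c_2$ small. A heavy block has $N_i\gtrsim n$, so by (18) it is never followed by a light block. If one of the first $Q_1+1$ blocks were heavy, all later complete blocks would be heavy too. The last $\lceil\delta Q\rceil$ of them would contain $\gtrsim T$ $b$-actions with $l_t\ge h/2$. Their total shortfall would be $\gtrsim T\Delta\gtrsim\Psi$, a contradiction.

So the first $Q_1+1$ blocks are light, and (18) gives $\sum_{i\le Q_1}\min\{1,N_i/n\}<1$. Hence fewer than $n$ $b$-actions are played up to time $T_1$.

Now apply Lemma 2(c). The $b$-actions contribute $O(1)$ to (17), and so do the plays of $a$ in the first block. Later plays of $a$ have $k_t\ge h/2$, hence $k_tA\gtrsim n$. They contribute $\lesssim\sum_{t\le T_1}l_t/(mn)\le1$. This proves (17).

**Step 4: testing.** Let $\mathcal E$ be the event that (17) holds. Outside $\mathcal E$, the regret under $\theta^0$ exceeds $c_2\Psi$. On $\mathcal E$, Cauchy–Schwarz and Step 2 give
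$$W_{\theta^1}(\mathbf a)\le\mathrm{OPT}(\theta^0)+\sqrt{C_1T}+c_1\Psi/4.$$
By Step 1, the regret under $\theta^1$ is then at least $c_1\Psi/2$, provided $C_0\ge4\sqrt{C_1}/c_1$.

Choose a constant $\varepsilon>0$ with $\varepsilon^2C_1\le1$ and $\varepsilon\theta^0,\varepsilon\theta^1\in\mathbb B$. Scaling the parameters by $\varepsilon$ scales all regrets by $\varepsilon$. Fix any algorithm, and let $\mathbb P_0$ and $\mathbb P_1$ be the laws of its interaction with the two scaled instances.

Stop the interaction at time $T_1$, or earlier if the learner selects an action that takes the sum in (17) above $C_1$. In the latter case, stop before that action's reward is revealed. The stopped history determines $\mathcal E$. By the chain rule, the Kullback–Leibler divergence between its two laws is at most $\varepsilon^2C_1/2\le1/2$. Pinsker's inequality gives
$$\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge\tfrac12.$$
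Regret is nonnegative on every path, so one of the two instances has expected regret at least $\frac\varepsilon4\min\{c_2,c_1/2\}\,\Psi$. ∎
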